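# The Limits of Preprocessing for Time-Dependent Shortest Paths on Planar Airway Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much preprocessing can accelerate time-dependent shortest path queries in the worst case. We treat both piecewise linear travel time functions and the nonlinear, wind-dependent functions of flight planning. Networks have $n$ nodes and satisfy explicit regularity conditions, including a quantitative FIFO property. Travel times are required to polylogarithmically many bits.

Unless the Strong Exponential Time Hypothesis fails, no polynomial-time preprocessing gives query time $O(n^{1-\delta})$ for any $\delta>0$. This holds for a single origin and destination in a plane airway network whose wind is the same at every point.

For planar networks we also determine the trade-off. A speedup of $S$ over Dijkstra's algorithm, for superpolylogarithmic $S\le n$, is attained up to polylogarithmic factors after randomized preprocessing in time $n\,2^{O(\log^2 S)}$. The exponent is optimal up to a constant factor, unless satisfiability of polynomial-size Boolean formulas can be decided superpolynomially faster than by exhaustive search. Under this hypothesis, the best speedup available from polynomial preprocessing is $2^{\Theta(\sqrt{\log n})}$.

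**Keywords and phrases** time-dependent shortest paths, flight planning, preprocessing, planar graphs, fine-grained complexity

## 1 Introduction

We consider the Time-Dependent Shortest Path Problem (TDSPP) with preprocessing. A network and a forecast are known in advance, and a query asks for the minimal travel time between two nodes at a given departure time.

Blanco et al. [5] studied this problem on airway networks. In their experiments, Time-dependent Contraction Hierarchies (TCHs) [4] needed hours of preprocessing to become about 1.6 times faster than Dijkstra's algorithm, and an A* algorithm did much better. TCHs could not be applied at all to the exact, nonlinear travel time functions (TTFs). The authors asked whether Contraction Hierarchies can be adapted to airway networks, and whether the speed of piecewise linear TTFs can be combined with the accuracy of exact ones. We address the worst-case question behind both: what speedup can *any* preprocessing method guarantee without giving up accuracy?

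The closest earlier results are the following.

- *Static planar networks* have exact distance oracles with almost linear space and polylogarithmic query time [9]. Abboud and Dahlgaard [1] prove conditional lower bounds when arcs can be updated. In our problem there are no updates.
- *Travel time profiles* with piecewise linear TTFs can have $n^{\Theta(\log n)}$ pieces, as shown by Foschini, Hershberger and Suri [11]. The result builds on parametric shortest paths [7, 13, 17], where the lower bound also holds for planar graphs [12]. For fixed treewidth the number of pieces is polynomial [6]. These bounds concern methods that store profiles explicitly, and do not exclude other data structures.
- *Two-phase algorithms* for parametric shortest paths [8] offer either polynomial preprocessing with Dijkstra's query time, or quasi-polynomial preprocessing with polylogarithmic query time.
- *Approximate time-dependent oracles* achieve sublinear query time under assumptions on the metric [16].

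To our knowledge, neither a sublinear worst-case query time nor a polynomial lower bound was known for high-precision queries on planar networks after polynomial preprocessing. We prove three results. They concern networks that are regular in the sense of Section 2, and we summarize them for polylogarithmic precision.

- *There is no polynomial speedup.* Under the Strong Exponential Time Hypothesis, answering $n^\gamma$ queries cannot be done in total time $O(n^{\gamma+1-\delta})$, for any $\gamma>0$ and $0<\delta<1$ (Theorem 8). Thus one Dijkstra run per departure time is essentially optimal. The hard networks are planar, have one origin and destination, and have treewidth bounded in terms of $\gamma$ and $\delta$. Their TTFs can be linear, or can be the exact TTFs of a spatially uniform wind.
- *A subpolynomial speedup is possible.* On planar networks, randomized preprocessing in time $n\,2^{O(\log^2S)}$ gives query time $n/S$ up to polylogarithmic factors, for superpolylogarithmic $S\le n$ (Theorem 4). This includes the nonlinear TTFs.
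- *This trade-off is optimal*, up to the constant in the exponent, under a hypothesis on formula satisfiability and for regularly growing $S=S(n)$ (Theorem 9).

Section 2 defines the problem and the hypotheses. Section 3 presents the data structure, and Section 4 proves the lower bounds.

## 2 The Query Problem

A *network* is a directed graph $D=(V,A)$ with $n$ nodes, $O(n)$ arcs, and a TTF $T(a,\cdot):[0,\infty)\to[0,\infty)$ for each arc $a$. The *arrival function* $f_W$ of a walk $W$ is the composition of the maps $\tau\mapsto\tau+T(a,\tau)$ along $W$. Its travel time is $T(W,\tau)=f_W(\tau)-\tau$. The *profile* $F_{uv}$ is the pointwise minimum of $f_W$ over all $u,v$-walks, and is infinite if there is no such walk. Logarithms are binary.

▶ **Definition 1.** Let $L\ge\max(2,\log n)$ be an integer. A network is *$L$-regular* if the following conditions hold.

- (R1) Every TTF has values in $[0,2^L]$ and is constant on $[2^L,\infty)$.
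- (R2) For every walk $W$ and all $\tau\le\tau'$,
$$2^{-L}(\tau'-\tau)\le f_W(\tau')-f_W(\tau)\le2^L(\tau'-\tau).$$
- (R3) Given an arc $a$ and $p\ge L$, one can compute in time $p^{O(1)}$ a piecewise polynomial with rational data that is within $2^{-p}$ of $T(a,\cdot)$ on $[0,2^L]$.

Condition (R2) is a quantitative form of the First-In-First-Out (FIFO) property. It implies that finite profiles are attained by simple paths and obey the same slope bounds.

A *query* consists of nodes $s,t$ and a multiple $\tau\in[0,2^L]$ of $2^{-L}$. It asks for $F_{st}(\tau)$ within error $2^{-L}$. An *oracle* consists of a preprocessing algorithm and a query algorithm on a word RAM. Both may be randomized, provided that each answer is correct with probability at least $2/3$. Dijkstra's algorithm answers a query in time $nL^{O(1)}$.

### 2.1 Travel Time Functions

In the exact model of [5], with the airspeed normalized to one, an arc of ground distance $d(a)$ has
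$$T(a,\tau)=\frac{d(a)}{\sqrt{1-w_C(a,\tau)^2}+w_T(a,\tau)}.\tag{1}$$
Here $w_C$ and $w_T$ are the crosswind and tailwind when the arc is entered. The speed and angle of the wind are interpolated linearly between forecasts. We keep the wind constant after the last forecast.

Piecewise linear TTFs with at most $L$ pieces and $L$-bit data satisfy (R3). So does (1), given at most $L$ forecasts, $L$-bit data and wind speeds at most $1/2$. Indeed, as a function of the interpolation parameter, (1) is holomorphic and $O(d(a))$ in a fixed complex neighborhood of $[0,1]$. Hence $O(1)$ Taylor polynomials of degree $O(p)$ suffice for each forecast interval.

Condition (R2) holds when the wind changes at a bounded rate. Suppose that $|\partial_\tau T|\le\min(1/2,cT)$, and that $H$ bounds both the last forecast time and the travel time of each arc. The arcs of a walk that are entered before time $H$ take total time at most $2H$. All slopes of $f_W$ therefore lie between $e^{-4cH}$ and $e^{4cH}$.

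### 2.2 Hardness Hypotheses

Both hypotheses refer to bounded-error randomized algorithms. A *formula* is a binary tree of AND and OR gates whose leaves are literals or constants. We write $|\Phi|$ for the number of leaves of a formula $\Phi$.

- The *Strong Exponential Time Hypothesis* (SETH) [14] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.
- The *formula hypothesis* states that, for some $k$, satisfiability of formulas with $N$ variables and at most $N^k$ leaves cannot be decided in time $O(2^N/N^k)$.

A deterministic refutation of the formula hypothesis would prove that NEXP has no polynomial-size formulas [18]. The use of formula satisfiability to limit subpolynomial speedups is due to Abboud et al. [2].

## 3 An Oracle for Planar Networks

We divide the network into small regions and tabulate their profiles. A query then runs the accelerated Dijkstra algorithm of Fakcharoenphol and Rao [10] on these tables. Their method relies on the Monge inequality for static distances. We show that a weaker order property suffices, and that it survives both time dependence and rounding.

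### 3.1 Tables for Nonlinear Profiles

The next lemma adapts Gusfield's doubling argument [13], see also [11], to polynomial approximations.

▶ **Lemma 2.** *Consider an $L$-regular network with $O(r)$ nodes and arcs, where $r\ge2$ and $\log r=O(L)$. Let $\eta=2^{-p}$ with $L\le p=O(L)$. In time $(rL)^{O(\log r)}$ one can build a table that supports the following operations in time $L^{O(1)}$, for $\tau\in\eta\mathbb Z\cap[0,2^{O(L)}]$.*

1. *For $v$ reachable from $u$, return a value $\tilde F_{uv}(\tau)\in\eta\mathbb Z$ with $F_{uv}(\tau)\le\tilde F_{uv}(\tau)\le F_{uv}(\tau)+3\eta$.*
2. *Given $u$ and one of $r^{O(1)}$ node sets specified in advance, return a node $v$ of that set minimizing $\tilde F_{uv}(\tau)$.*

**Proof.** Put $\Lambda=2^L$. Let $F^i_{uv}$ be the profile over walks with at most $2^i$ arcs. By the FIFO property,
$$F^{i+1}_{uv}=\min_z F^i_{zv}\circ F^i_{uz},$$
and $O(\log r)$ rounds yield $F_{uv}$. Every finite $F^i_{uv}$ is increasing and $\Lambda$-Lipschitz, and has slope one beyond $\Lambda$.

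We maintain piecewise polynomial approximations on $[0,\Lambda]$ of degree at most $q$, extended with slope one. Let their error be $\epsilon_0$ initially and $\epsilon\ge\epsilon_0$ at the start of a round. A round has three steps.

*Composition.* Let $\tilde f,\tilde g$ approximate $f,g$. For each breakpoint $\beta$ of $\tilde g$, bisection with $\tilde f$ finds a point of $[0,\Lambda]$ such that $f\le\beta+2\epsilon$ to its left and $f\ge\beta-2\epsilon$ to its right. Cut $[0,\Lambda]$ at these points and at the breakpoints of $\tilde f$. The numbers of breakpoints are only added.

For each resulting interval $I$, there is a piece $J$ of $\tilde g$ whose $2\epsilon$-neighborhood contains $f(I)$. Here we end the last piece at an upper bound on $f(\Lambda)$. Let $\chi$ be the increasing affine map from the $3\epsilon$-neighborhood of $J$ onto $J$. On $I$, the polynomial $\chi\circ\tilde f$ has values in $J$ and is within $4\epsilon$ of $f$. Thus $\tilde g\circ\chi\circ\tilde f$ is a polynomial of degree at most $q^2$ that is within $5\Lambda\epsilon$ of $g\circ f$.

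*Degree reduction.* This polynomial is bounded on $I$ by some $Y=2^{O(L)}$. By Markov's inequality for polynomials, its $j$-th derivative is bounded by $(2q^4/|I|)^jY$. Divide $I$ into $4q^4$ equal parts and use the Taylor polynomial of degree $q$ on each. The additional error is at most $2^{-q}Y$, which is at most $\epsilon_0$ if $q\ge\log(Y/\epsilon_0)$.

*Minimum.* Overlay the partitions of the $O(r)$ candidates. On each interval, enclose the roots of all nonzero pairwise differences in rational subintervals on which every candidate varies by at most $\epsilon$. By Markov's inequality, relative length $\epsilon/(4q^2Y)$ suffices. On each resulting interval, keep a candidate that is smallest at the midpoint. This adds error at most $2\epsilon$. The same step handles parallel arcs at the start.

A round multiplies the error by at most $8\Lambda$. It multiplies the number of pieces and the bit lengths by $(rq)^{O(1)}$. We reach final error $\eta/2$ with $\log(1/\epsilon_0)=O(L\log r)$, so (R3) allows $q=L^{O(1)}$. This gives the claimed preprocessing time.

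To shorten the stored numbers, shrink each interval to its first and last point in $\eta\mathbb Z$. Express its polynomial in a variable ranging over $[0,1]$. The coefficients are then at most $2^{O(q)}Y$ in absolute value, and we round them to $L^{O(1)}$ bits so that the total error is at most $\eta$. Define $\tilde F_{uv}(\tau)$ by evaluating the polynomial, adding $\eta$, and rounding up to $\eta\mathbb Z$. The correct interval is found by binary search.

For the second operation, overlay the tables with origin $u$. Split the grid points further at the roots of all pairwise differences. On each resulting run of grid points the order of the polynomials is constant, and we store a minimizer for each specified set. Since rounding is monotone, it also minimizes $\tilde F$. ◀

### 3.2 The Overlay

We use the following theorem of Klein, Mozes and Sommer [15]. For $r\le n$ above an absolute constant, the edges of a triangulated plane graph can be covered in linear time by $O(n/r)$ subgraphs, called *regions*, with these properties. Each region has $O(r)$ nodes. Only $O(\sqrt r)$ of them belong to other regions, and these *boundary nodes* lie on $O(1)$ faces of the region, its *holes*. We apply the theorem after triangulating $D$ with edges that carry no arcs. Within each region, we assign every boundary node to one hole containing it.

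The overlay consists of *blocks*. A block has an underlying network and two ordered lists of its nodes, the *rows* and the *columns*. Each row and column represents a node of $D$. The block provides a connection with arrival function $F_{xy}$, taken in its underlying network, from every row $x$ to every column $y$.

*Terminals on one face.* Suppose that a plane network has $q$ terminals on a common face. Join them in cyclic order by a directed cycle of dummy arcs inside that face, each with constant travel time $2^{3L}$. The terminals are now mutually reachable and still lie on one face. After a dummy arc all TTFs are constant, so the slope bounds in (R2) remain valid and the network is $3L$-regular.

Split the cyclic list of terminals into two halves. Create one block in each direction between the halves, and recurse within both. Order rows clockwise and columns counterclockwise. These blocks cover all ordered pairs of distinct terminals, and have $O(q\log q)$ rows and columns in total.

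We apply this construction to the boundary nodes of each hole.

*Two different holes.* Let $H$ and $H'$ be their sets of boundary nodes. By Menger's theorem in the undirected region, one of two cases occurs.

1. A set $X$ of at most $r^{1/4}$ nodes meets all paths between $H$ and $H'$. We create a $1\times1$ block for each reachable ordered pair with one node in $X$ and the other in $H\cup H'$. There are $O(r^{3/4})$ such blocks.
2. There are more than $r^{1/4}$ disjoint paths between $H$ and $H'$. One of them, $P$, has $O(r^{3/4})$ nodes. Cut a copy of the region open along $P$, duplicating the nodes and edges of $P$. The two holes merge into one face, which also contains both copies of $P$. Apply the one-face construction to these copies and the remaining nodes of $H\cup H'$.

In the second case, any simple path between the two sets splits, at its visits to $P$, into paths between terminals of the cut region.

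For a query $(s,t,\tau)$ we also use, as $1\times1$ blocks, the arcs of one region containing $s$ and of one containing $t$. The total number of rows and columns is then
$$O(r+nr^{-1/4}\log r).\tag{2}$$

Every simple $s,t$-path splits into at most $n$ subpaths, each matched by a connection that is at least as fast. Conversely, every connection either is attained by a walk in $D$ or arrives no earlier than $2^{3L}$.

### 3.3 The Query Algorithm

Rounding could reverse a comparison between two nearly equal arrival times. We prevent this by small random delays.

Put $\Delta=2^{-3L-2}$, and let $\eta\le\Delta$ be a power of two. During preprocessing, each row $x$ of each block receives an independent uniform offset $\xi_x\in\eta\mathbb Z\cap[0,\Delta)$.

The query runs Dijkstra's algorithm on the overlay. When a node is settled, all rows representing it become *active*. Row $x$ departs at the first time $\tau_x\in\xi_x+\Delta\mathbb Z$ that is not before the node's label. Its entries are
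$$M[x,y]=\tilde F_{xy}(\tau_x).$$
All departure times are at most $2^{O(L)}$, independently of $\eta$. Call the offsets *good* if
$$|F_{xy}(\tau_x)-F_{x'y}(\tau_{x'})|>3\eta$$
for every block, all rows $x\ne x'$, all columns $y$, and all possible departure times in this range.

By (R2), if one such comparison and the offset $\xi_{x'}$ are fixed, the bad values of $\xi_x$ lie in an interval of length $6\cdot2^L\eta$. They have probability at most $7\cdot2^L\eta/\Delta$. There are $2^{O(L)}$ comparisons. Hence we can choose $\eta=2^{-O(L)}$ so that the offsets are good with probability at least $1-2^{-L}$.

▶ **Lemma 3.** *Suppose that the offsets are good. Let $x<x'$ be active rows and $y<y'$ columns of a block. If $M[x',y]<M[x,y]$, then $M[x',y']<M[x,y']$.*

**Proof.** Within a column, the rounded entries have the same strict order as the exact arrival times. If the claim failed, $x'$ would be strictly faster to $y$, and $x$ would be strictly faster to $y'$.

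The terminals occur in the cyclic order $x,x',y',y$. Optimal paths from $x$ to $y'$ and from $x'$ to $y$ therefore share a node. One of them reaches this node no later than the other. By FIFO, it can continue along the other path and reach that path's destination no later. This contradicts one of the two strict inequalities. ◀

▶ **Theorem 4.** *Let $L\le S\le n$. A planar $L$-regular network can be preprocessed in time $n\,2^{O(\log^2S)}$ so that, with probability at least $1-2^{-L}$, every query is answered correctly in time $(n/S)L^{O(1)}$.*

**Proof.** If $S>n^{1/5}$, apply Lemma 2 to the whole network. Otherwise take $r=\Theta(S^4)$. Tabulate the network of each block, with its column intervals as the specified sets. This takes time $n\,2^{O(\log^2S)}$. We assume that the offsets are good.

*Running time.* The *owner* of a column is the active row with the smallest entry in it. By Lemma 3, owners are nondecreasing along the columns.

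Consider a newly active row $x$. The first active row of a block wins all columns. Otherwise, the columns owned by rows smaller than $x$ form a prefix. If $x$ wins one of them, it beats every active row there, so by Lemma 3 it wins all later columns of this prefix. The symmetric statement holds for the remaining suffix. Thus $x$ wins an interval, possibly empty, which binary searches find. We store the owners' intervals in a balanced search tree.

We partition the columns not yet extracted into *segments* of consecutive columns with a common owner. Each segment is kept in a global priority queue. Its key is its smallest entry, which Lemma 2 provides. A step extracts the minimizing column of the first segment and splits that segment. If the node represented by the column is unsettled, it is settled with this key as its label. We continue until the queue is empty.

The entries of a newly active row are at least the current key. Keys are therefore extracted in nondecreasing order, and a new row never wins an extracted column. An activation thus deletes some segments and creates at most three: its own interval and two remnants. Charging deletions to creations, we spend $L^{O(1)}$ time per row and column. The time bound follows from (2).

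*Accuracy.* Write $\ell(v)$ for the label of $v$. Every label is at least the true earliest arrival time, or else at least $2^{3L}$. The label of a column's node is at most every entry in that column, including entries of rows activated later.

Split an optimal simple path at $s=v_0,\dots,v_j=t$ as in Section 3.2. Let $f_i$ be the arrival function of its suffix from $v_i$. Each connection loses at most $\Delta$ before departure and $3\eta$ on arrival. By (R2),
$$f_{i+1}(\ell(v_{i+1}))\le f_i(\ell(v_i))+2^L(\Delta+3\eta).$$
Summing gives $\ell(t)\le F_{st}(\tau)+4n2^L\Delta\le F_{st}(\tau)+2^{-L}$.

Finite answers are at most $2^{2L+1}$. Hence $t$ is unreachable exactly when it receives no label below $2^{3L}$. ◀

## 4 Lower Bounds

The lower bounds hold separately for each of the following two kinds of networks.

- In a *linear network*, the graph is planar. Every TTF is affine on a common interval $[0,t_1]$ and constant afterwards.
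- In a *uniform-wind network*, the nodes are points of the Euclidean plane and the arcs are noncrossing straight segments. The TTFs are given by (1), with Euclidean ground distances. The wind has a fixed direction and speed at most $1/2$, is the same at all points, and is specified by two forecasts.

We call such a network *elementary* if it is acyclic, has in- and out-degrees at most two, and is $L$-regular with $L$-bit data for $L=\lceil\log n\rceil^4$. Its origin and destination are fixed before preprocessing, so a query consists only of a departure time.

The idea is to let the departure time encode a truth assignment. A shortest path reads this assignment and evaluates many formulas on it.

### 4.1 Reading the Digits of a Parameter

A *strip* is a directed graph with the following properties. Its nodes form linearly ordered layers, and every arc goes from one layer to the next. No two arcs cross or are parallel, and in- and out-degrees are at most two. The first layer consists of the *inputs*, the last of the *outputs*. Each arc has a cost $\alpha+\beta\lambda$, where $\alpha,\beta$ are integers of either sign. Strips can be concatenated, and strips with equally many layers can be stacked. A *toll* at a node is a constant added to all arcs leaving it.

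Fix integers $m,b\ge1$ and put $B=2^b$. The parameter $\lambda$ ranges over $\{0,\dots,B^m-1\}$. Let $d_0,\dots,d_{m-1}$ be its digits in base $B$, and let $\rho_j=\lambda\bmod B^j$. Thus $\rho_m=\lambda$ and $\rho_{j+1}=B^jd_j+\rho_j$. Define
$$\psi_j(d)=B^jd(d+1)-d,\qquad \varphi_j(d)=\psi_j(d)-2d\rho_{j+1}.$$
The difference $\varphi_j(d)-\varphi_j(d-1)=2(B^jd-\rho_{j+1})-1$ is odd, and it is negative exactly when $d\le d_j$. Therefore
$$\varphi_j(d_j)\le0,\qquad \varphi_j(d)\ge\varphi_j(d_j)+1\quad\text{for }d\ne d_j.\tag{3}$$

We index the nodes of a layer by integers, called *tracks*. An *ascending ramp* for $K\psi_j$, where $K\ge0$, has $B-1$ steps. In step $e$, a path may keep its track at no cost, or rise by one track at cost $K(2B^je-1)$. These costs are nondecreasing in $e$, so the cheapest rise by $d$ costs $K\psi_j(d)$ for $0\le d<B$. A *descending ramp* is the mirror image.

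The following recursion, with three stages and a cost linear in the track number, is modeled on the constructions of Carstensen [7], Mulmuley and Shah [17], and Gajjar and Radhakrishnan [12]. We need exact costs and bounded treewidth, so we give a self-contained version. Put
$$W_i=\{iB,\dots,(i+1)B-1\},\qquad Z=(m+2)B^{m+1}.$$

▶ **Lemma 5.** *Let $0\le i\le j\le m$, and let $c$ and $Q\ge\max(1,|c|Z)$ be integers. There is a strip $G(j,i,c,Q)$ with inputs and outputs indexed by $W_i$ such that, for every $\lambda$,*
$$\operatorname{dist}(y,y)=\kappa+cy\rho_j,\qquad \operatorname{dist}(y,y')\ge\kappa+Q\quad\text{for }y\ne y'.$$
*The offset $\kappa=\kappa(j,c,Q,\lambda)$ does not depend on $i$ or $y$, and the number of layers depends only on $j$.*

*The strip has $O(4^{m-j}B^2)$ nodes and coefficients of absolute value at most $Q(20Z)^{m-j+1}$. It has a tree decomposition with bags of size $O(B^2)$, one of which contains all inputs and outputs.*

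**Proof.** All tracks are less than $(m+1)B$, so $|cy\rho_j|\le|c|Z\le Q$.

For $j=m$, use disjoint arcs $y\to y$ of cost $cy\lambda$, and set $\kappa=0$.

For $j<m$, put $Q'=20QZ$ and concatenate the following parts.

1. The strip $G(j+1,i,4Q+c,Q')$, with toll $cB^j\binom y2$ at output $y$.
2. An ascending ramp for $2Q\psi_j$, from $W_i$ to $W_i\cup W_{i+1}$.
3. The stack of $G(j+1,i,-8Q,Q')$ and $G(j+1,i+1,-8Q,Q')$, with toll $-cB^j\binom u2$ at output $u$.
4. A descending ramp for $2Q\psi_j$, back to $W_i$.
5. The strip $G(j+1,i,4Q,Q')$.

The two strips in part 3 have the same offset. Let $\kappa'$ be the sum of the offsets of parts 1, 3 and 5, and define
$$\kappa=\kappa'+4Q\varphi_j(d_j)-cB^j\binom{d_j}2.$$
By (3), $\kappa\le\kappa'+Q$.

First consider paths that leave each of parts 1, 3 and 5 on the track where they entered it. Call these tracks $y,u,y'$, and put $d=u-y$ and $d'=u-y'$. Since $\binom u2-\binom y2=yd+\binom d2$, the least cost for these tracks is
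$$\kappa'+2Q\big(\varphi_j(d)+\varphi_j(d')\big)+cy(\rho_{j+1}-B^jd)-cB^j\binom d2.$$
The choice $d=d'=d_j$ is available for every $y\in W_i$. It gives $y'=y$ and cost $\kappa+cy\rho_j$. By (3), any other choice costs at least
$$\kappa+2Q-|c|\big((m+1)B^{m+1}+B^{m+1}\big)\ge\kappa+Q.$$

Now consider a path that changes its track across one of the three parts. Above the respective offsets, that part costs at least $Q'$, and each of the other two costs at least $-8QZ$. The ramps have nonnegative cost apart from the tolls, which total at least $-QZ$. The path therefore costs at least $\kappa'+3QZ\ge\kappa+Q$. This proves both distance formulas.

The construction uses four recursive copies and $O(B^2)$ further nodes, and it multiplies $Q$ by $20Z$. The bounds on size and coefficients follow. For the tree decomposition, put the inputs, the outputs and both ramps in one bag. This bag contains the inputs and outputs of all four copies, so their decompositions can be attached to it. ◀

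### 4.2 Evaluating Formulas

Put $\ell=mb$. We identify $\lambda$ with the assignment of its $\ell$ binary digits to the first $\ell$ variables of a formula.

▶ **Lemma 6.** *Let $\Phi$ be a formula with $N\ge\ell$ variables. There are two strips on the same graph, with one input and one output, whose distances at $\lambda$ are equal if $\lambda$ extends to a satisfying assignment of $\Phi$, and differ by at least one otherwise.*

*With $R=|\Phi|^2m4^{m+b}$, the graph has $O(2^{N-\ell}R)$ nodes, $O(R+N)$ layers and treewidth $O(4^b)$. The coefficients have $O(m^2b)$ bits. The construction takes time polynomial in $N+|\Phi|$ per node.*

**Proof.** Let $0\le j<m$ and $\theta:W_0\to\{0,1\}$. Concatenate

- an ascending ramp for $\psi_j$ from the single track $0$ to $W_0$,
- the strip $G(j+1,0,-2,2Z)$, with toll $\theta(y)$ at output $y$, and
- a descending ramp of cost zero to the single track $0$.

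Passing through the middle strip on track $y$ gives total cost $\kappa+\varphi_j(y)+\theta(y)$. Changing tracks across it costs at least $\kappa+2Z$. By (3), the distance is $\theta(d_j)$ plus a term independent of $\theta$.

Concatenate one such strip for each $j$. By choosing the functions $\theta$, we obtain a *leaf strip* for any constant and for any literal in the first $\ell$ variables. Its distance is $\mu(\lambda)$ if the leaf is true, and $\mu(\lambda)+1$ otherwise. The function $\mu$ and the number $h_0$ of steps are the same for all leaf strips.

For a formula with $k$ such leaves, we build a strip with $kh_0+2(k-1)$ steps. Its distance is $k\mu(\lambda)$ if the formula is true, and at least $k\mu(\lambda)+1$ otherwise. Let the two subformulas have $k_1$ and $k_2$ leaves.

- For an AND gate, concatenate their strips and add an arc of cost zero at each end.
- For an OR gate, follow the first strip by the strip for a conjunction of $k_2$ true constants. Follow the second by the strip for a conjunction of $k_1$ true constants. Stack the results, and connect them to a new input and a new output at cost zero.

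Both constructions have the required distance and number of steps. They use at most $k^2$ leaf strips, because $k_1^2+k_2^2+k_1+k_2\le k^2$.

For each of the $2^{N-\ell}$ assignments to the remaining variables, substitute constants into $\Phi$, without simplifying, and build the resulting strip. Stack these strips and join their inputs, and likewise their outputs, by complete binary trees of cost zero. The distance is $|\Phi|\mu(\lambda)$ if some extension of $\lambda$ satisfies $\Phi$, and is larger by at least one otherwise.

The second strip is obtained by setting all functions $\theta$ to zero. Its distance is always $|\Phi|\mu(\lambda)$.

The size bounds follow from Lemma 5. So does the treewidth bound, since the strips for single digits have a bag containing both terminals and are combined only in series and in parallel. ◀

### 4.3 Realization in a Uniform Wind

As in [11], we turn a parameter into a departure time by letting the TTFs change very slowly. In a uniform wind we cannot choose the TTFs freely, so we encode the coefficients in the shapes of the airways.

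▶ **Lemma 7.** *Consider a strip with one input, one output, $h$ steps, at most $n$ nodes, and coefficients bounded in absolute value by an integer $C\ge1$. By subdividing each arc $O(1)$ times, it can be turned into a linear network, and also into a uniform-wind network, such that*
$$|T(P,\tau_\lambda)-T_0(\lambda)-\omega\operatorname{cost}_\lambda(P)|\le\omega/10\tag{4}$$
*for every input-output path $P$ and every $\lambda\in\{0,\dots,2^\ell-1\}$. The rational $\omega>0$, the integers $\tau_\lambda$ and the function $T_0$ depend only on $n,h,C,\ell$ and the kind of network.*

*All arrival functions have slopes in $[1/2,2]$. The network data, $\omega$ and the $\tau_\lambda$ have $O(\ell+\log(nC))$ bits, and each is computable in time polynomial in this length.*

**Proof.** For a linear network, let $U$ be a large integer and set
$$T(a,\tau)=2^{\ell+1}C+\alpha+\beta\tau/U\qquad(0\le\tau\le2^\ell U).$$
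Take $\tau_\lambda=\lambda U$, $\omega=1$ and $T_0=h2^{\ell+1}C$. A flight lasts at most $h2^{\ell+2}C$, so the error in (4) is at most $h^22^{\ell+2}C^2/U$. A value of $U$ polynomial in $n$, $C$ and $2^\ell$ gives both (4) and the slope bounds.

For a uniform-wind network, we use a small number $\varepsilon$ and large numbers $X$ and $U$, chosen below.

*The drawing.* Place the $y$-th node of layer $i$ at $(iX,y)$. Draw an arc from $(iX,y)$ to $((i+1)X,y')$ as three segments. The middle segment is horizontal, has length two, and is centered between the layers at height $(y+y')/2$. Since arcs of a strip neither cross nor are parallel, the middle segments between two layers have heights at least $1/2$ apart.

Insert two triangular teeth into each middle segment. The first has sides $x_1(3,\pm4)$ and the second has sides $x_2(4,\pm3)$. For an arc of cost $\alpha+\beta\lambda$, put $\sigma=1/(200C)$ and
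$$x_1=\frac1{20}+\sigma\,\frac{9\varepsilon^2\alpha+10\beta}{4},\qquad x_2=\frac1{20}-\sigma(4\varepsilon^2\alpha+5\beta).$$
Both numbers lie in $(0,1/10)$. The teeth thus have total width less than two and height less than $1/2$, and the drawing is plane.

*Constant wind.* Let the wind blow to the right with constant speed $w\le1/2$. By (1), a segment with displacement $(p,q)$, where $p>0$, takes time
$$\frac{p}{1+w}+\frac{e(p,q)}{1-w^2},\qquad e(p,q)=\sqrt{p^2+(1-w^2)q^2}-p.$$
The first terms sum to $hX/(1+w)$ on every input-output path. The excess $e$ is zero on horizontal segments and $O(n^2/X)$ on the long ones. The two teeth have total excess
$$2x_1\big(\sqrt{25-16w^2}-3\big)+2x_2\big(\sqrt{25-9w^2}-4\big).$$
The coefficients of $x_1$ and $x_2$ are $4-\frac{16}5w^2+O(w^4)$ and $2-\frac95w^2+O(w^4)$. The summands $1/20$ contribute the same amount on every arc. The remaining summands contribute
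$$\sigma\big(\varepsilon^2\alpha+w^2\beta+O(Cw^4)\big).$$
Set $w=\varepsilon\sqrt\lambda$ and $\omega=\sigma\varepsilon^2$. Then, with a term $T_0(\lambda)$ independent of the path and the coefficients, $P$ takes time
$$T_0(\lambda)+\omega\big(\operatorname{cost}_\lambda(P)+O(hC4^\ell\varepsilon^2)\big)+O(hn^2/X).$$

*Changing wind.* Let the two forecasts give speed zero at time $0$ and speed $\varepsilon2^\ell\le1/2$ at time $2^\ell U$. Depart at $\tau_\lambda=\lfloor U\sqrt\lambda\rfloor$. For $X\ge n$ the flight lasts $O(hX)$, so the wind speed stays within $O(hX/U)$ of $\varepsilon\sqrt\lambda$. The derivative of (1) with respect to wind speed is $O(d(a))$. The change of wind therefore adds an error $O(h^2X^2/U)$.

Choose $1/\varepsilon$, then $X$, then $U$ as powers of two so that each of the three errors is at most $\omega/30$. Values polynomial in $n$, $C$ and $2^\ell$ suffice. Along any path, the quantities $|\partial_\tau T|$ sum to $O(hX/U)$, which gives the slope bounds for large $U$. ◀

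### 4.4 The Cost of a Speedup

Apply Lemma 7, with the same parameters, to both strips of Lemma 6. Pad the two networks with isolated nodes to a size $n$. In both applications below, all numbers have $O(\log^3n)$ bits. For large $n$ the networks are therefore elementary, and $2^{-L}\le\omega/20$.

By (4), the two answers at time $\tau_\lambda$ differ by less than $\omega/2$ exactly when $\lambda$ extends to a satisfying assignment. Hence $2^\ell$ queries to each network decide whether $\Phi$ is satisfiable. For a randomized algorithm, we repeat the whole computation $O(N)$ times and take the median answer to each query.

It remains to choose $m$ and $b$. Splitting the variables unevenly to absorb polynomial preprocessing is a technique from lower bounds for dynamic problems [3].

▶ **Theorem 8.** *Assume SETH, and let $\gamma>0$ and $0<\delta<1$. For either kind of elementary network, no algorithm answers up to $n^\gamma$ given queries in total time $O(n^{\gamma+1-\delta})$. In particular, no oracle has preprocessing time $O(n^\gamma)$ and query time $O(n^{1-\delta})$.*

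*This holds even if every path has at most $n^\delta$ arcs and the treewidth is at most a suitable constant depending on $\gamma$ and $\delta$.*

**Proof.** Decreasing $\delta$ strengthens the claim, so assume $\delta\le\gamma$. Let $\Phi$ be a $k$-CNF formula with $N$ variables, so that $|\Phi|=O(N^k)$ for fixed $k$. Set
$$b=\lceil8\gamma/\delta\rceil,\qquad \nu=\Big\lceil\frac N{1+\gamma-\delta/2}\Big\rceil,\qquad m=\lfloor\gamma\nu/b\rfloor,\qquad n=2^\nu.$$
For large $N$ we have
$$\ell\le\gamma\nu\le N,\qquad N-\ell\le(1-\delta/2)\nu+b,\qquad 2m\le\delta\nu/4.$$
Before padding, the networks have at most $2^{(1-\delta/4)\nu}N^{O(1)}\le n$ nodes. Their paths have at most $2^{\delta\nu/4}N^{O(1)}\le n^\delta$ arcs. Their treewidth is $O(4^b)$, independently of $k$.

We need $2^\ell\le n^\gamma$ queries. The assumed algorithm would decide satisfiability in time $n^{1+\gamma-\delta}N^{O(1)}$, including the construction. This equals $2^{(1-\varepsilon)N}N^{O(1)}$ for
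$$\varepsilon=\frac{\delta/2}{1+\gamma-\delta/2}>0.$$
Since $\varepsilon$ does not depend on $k$, this contradicts SETH. ◀

Call a function $S(n)$ *admissible* if it grows faster than every power of $\log n$, if $\lfloor\log S(2^\nu)\rfloor$ is computable in time polynomial in $\nu$, and if, for large $n$, we have $S(n)\le n$ and both $S(n)$ and $n/S(n)$ are nondecreasing.

▶ **Theorem 9.** *Assume the formula hypothesis, and let $S=S(n)$ be admissible. For either kind of elementary network, no oracle has preprocessing time $O(n\,2^{(\log^2S)/200})$ and query time $(n/S)\log^{O(1)}n$.*

**Proof.** Fix $k$, and let $\Phi$ have $N$ variables and at most $N^k$ leaves, with $N$ large. Define $m(\nu)=\lfloor\frac1{10}\log S(2^\nu)\rfloor$. For large $\nu$, we have $m(\nu)\le\nu/10$ and $m(\nu)-m(\nu-1)\in\{0,1\}$.

Choose the least $\nu$ with $\nu+m(\nu)^2-5m(\nu)\ge N$. Put $m=b=m(\nu)$ and $n=2^\nu$. By minimality,
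$$N+5m\le\nu+m^2\le N+7m.\tag{5}$$
It follows that $\nu=\Omega(\sqrt N)$, so admissibility gives $m/\log N\to\infty$. Also $\nu\le N$ and $\ell=m^2\le N-3m$. Before padding, the number of nodes is
$$O(2^{N-m^2}N^{2k}m\,2^{4m})\le2^{N-m^2+5m}\le n.$$

Suppose that the oracle exists. Since $S\ge2^{10m}$, inequality (5) bounds the total query time by
$$2^{m^2+\nu-10m}N^{O(1)}\le2^{N-3m}N^{O(1)}.$$
Since $\log S<10(m+1)$, construction and preprocessing take time at most
$$2^{\nu+(m+1)^2/2}N^{O(1)}\le2^{N-3m}N^{O(1)}.$$
As $m/\log N\to\infty$, the total is $O(2^N/N^k)$. This holds for every $k$ and contradicts the formula hypothesis. ◀

Applying Theorems 4 and 9 with $\log S$ a suitable multiple of $\sqrt{\log n}$ gives the answer for polynomial preprocessing.

▶ **Corollary 10.** *Consider planar $L$-regular networks with $L=\lceil\log n\rceil^4$. For every $\gamma>1$ there are constants $0<c<c'$ with the following properties. Some oracle has preprocessing time $O(n^\gamma)$ and query time $O(n/2^{c\sqrt{\log n}})$. Under the formula hypothesis, no oracle with this preprocessing time has query time $O(n/2^{c'\sqrt{\log n}})$.*

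## 5 Conclusion

On static planar networks, polynomial preprocessing reduces the query time to a polylogarithm. Under SETH, a uniform wind of changing strength already keeps high-precision queries close to linear time. This applies to every preprocessing method, including any adaptation of Contraction Hierarchies, hub labels or A* potentials. On regular planar networks, and under the formula hypothesis, an admissible speedup $S$ costs preprocessing time $n\,2^{\Theta(\log^2S)}$. The trade-off is the same for linear TTFs and for the exact TTFs of flight planning.

These are worst-case results. The hard instances contain many routes whose travel times agree to polylogarithmically many bits. The lower bounds therefore do not apply to approximation within a fixed percentage, and they are consistent with the good performance of A* on real data [5].

Two questions remain open. Our oracle needs planarity, whereas real airways cross, and we do not know whether the same speedup is possible on all networks with small separators. Our lower bounds concern preprocessing time, and it would be interesting to establish the same trade-off for space.
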